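# Bayesian Decomposable Graph Selection Without a Complexity Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposable Gaussian graphical models with a hyper-inverse Wishart prior are a standard tool for Bayesian structure learning. Their Bayes factor charges only about $\frac12\log n$ for a false edge, so a prior that penalizes edges is regarded as necessary in high dimensions. We ask how many false edges the posterior actually contains when this penalty is omitted. We show that, for a connected true graph of bounded degree with strong edges, decomposability itself corrects for multiplicity. If the true graph is decomposable, no true edge is lost and the proportion of false edges is of exact order $\sqrt{\log n/n}$, with an explicit constant. This holds for $p\le n^\alpha$ with any $\alpha<1$, and up to $\log p=o(n)$ when clique sizes are capped. Strong selection consistency holds if and only if $p=o(\sqrt{n/\log n})$, with a Poisson limit at the boundary. If the true graph is non-decomposable with bounded prime components, the posterior selects triangulations within $p\,n^{-1/2+o(1)}$ edges of the minimum size. We also bound the size of the selected graph when the prime components are arbitrary. The main combinatorial step is that a connected graph of bounded degree has only $e^{O(m)}$ decomposable supergraphs with $m$ edges.

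## 1. Introduction

A Gaussian graphical model records the zeros of a $p\times p$ precision matrix as the missing edges of a graph. Bayesian inference on the graph is often restricted to decomposable graphs, where the hyper-inverse Wishart (HIW) prior [4] gives marginal likelihoods in closed form. The model is completed by a prior on graphs. The uniform prior is usually rejected [2, 8], because it makes no adjustment for the number of candidate edges. Moreover, almost all decomposable graphs are dense [1].

The asymptotic theory follows this practice. Fitch, Jones and Massam [6] showed for fixed $p$ that the posterior moves to minimal triangulations when the true graph is not decomposable. Niu, Pati and Mallick [15] obtained selection consistency in both the well-specified and misspecified cases for $p=O(n^\alpha)$, $\alpha<1/3$, using an edge inclusion probability of order $\exp(-Cn^\gamma)$. They observed that the Bayes factor for a false edge decays only polynomially, and concluded that a complexity prior is needed in high dimensions. Lee and Cao [11] allow $p\gg n$ for a decomposable true graph with few edges, using a penalty of at least order $\log p$ per edge. For decomposable models without such a penalty, the closest result we know is that of Foygel and Drton [7]. Their theorem on the extended BIC covers the ordinary BIC for $p=O(n^\alpha)$, $\alpha<1/4$.

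These results do not say what happens when the penalty is omitted and $p$ is large. *How many false edges does the posterior then contain?* Counting pairs of variables suggests about $p^2n^{-1/2}$ of them. This would overwhelm a sparse graph once $p\gg\sqrt n$.

In this article we show that, for connected decomposable graphs of bounded degree with strong edges, the answer is an explicit constant times $p\sqrt{\log n/n}$. The order of the false discovery proportion therefore does not depend on $p$. We find the exact dimensions at which the posterior and its mode stop being consistent, and both exceed $n^{1/3}$. We then show that the phenomenon persists under misspecification. It fails when the true graph has many components, and when the same score is applied to unrestricted parent sets. To our knowledge, these are the first results on the errors of the uniform-prior posterior beyond its range of consistency.

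The proofs combine three ingredients.

- **Counting.** Decomposable supergraphs of a connected graph of bounded degree have bounded entropy per edge. Exponential bounds of this type are known for *minimal* triangulations in terms of their fill-in [9], and, up to labelling, for decomposable graphs of bounded clique size [3]. Our bound requires neither restriction.
- **A moment inequality.** A likelihood ratio bound charges for every missing true edge, without a faithfulness condition.
- **Local repair.** A Peierls-type argument removes one cluster of errors at a time. It uses the one-edge Bayes factor and the chain rule in the manner of [15].

Notation is collected in §2 and the model is described in §3. The well-specified case is treated in §4 and misspecification in §5. Examples follow in §6 and a discussion in §7. The theorems are proved in the Appendix.

## 2. Preliminaries

### 2.1. Decomposable graphs

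Graphs have vertex set $V=\{1,\dots,p\}$ unless stated otherwise. We write $E(G)$ for the edge set, $G[A]$ for an induced subgraph and $\nu(G)$ for the number of connected components.

Given an ordering of $V$, the *parents* $\mathrm{pa}(v)$ are the earlier neighbors of $v$. Put $d_v=|\mathrm{pa}(v)|$ and $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. The ordering is *perfect* if every $\mathrm{fa}(v)$ is complete. A graph is decomposable if and only if it has a perfect ordering. Two nested decomposable graphs are joined by a chain of decomposable graphs that differ by single edges [10].

A non-edge $xy$ of a decomposable graph $G$ is *addable* if $G+xy$ is decomposable. In that case the common neighbors of $x$ and $y$ separate them in $G$. Each edge of a junction tree supplies a different addable pair. Hence a connected decomposable graph with degrees at most $D$ satisfies

$$\frac{p}{D+1}-1\le\#\{\text{addable pairs}\}\le pD^2. \tag{2.1}$$

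### 2.2. Prime components and triangulations

Let $G_t=(V,E_t)$ be the true graph. A *triangulation* is a decomposable supergraph of $G_t$. It is *minimal* if it properly contains no other triangulation, and *minimum* if it has the least possible number $\tau$ of edges. The set of minimal triangulations is $\mathcal M_t$.

The *prime components* of $G_t$ are the maximal vertex sets that induce a connected subgraph with no complete separating set. They are the nodes of a junction tree $\mathcal T$ whose separators are complete in $G_t$ [12]. Let $H$ be obtained from $G_t$ by completing every prime component. If $G_t$ is decomposable, then $H=G_t$.

Gluing along complete sets preserves decomposability, which gives the following *gluing property*. Cut $\mathcal T$ into subtrees, covering vertex sets $V_1,\dots,V_r$. If $G\supset G_t$, every edge of $G$ lies in some $V_i$, and every $G[V_i]$ is decomposable, then $G$ is decomposable.

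### 2.3. Miscellaneous

The rows of the $n\times p$ data matrix $\mathrm Y$ are independent $N_p(0,\Omega_0^{-1})$ vectors under $\mathbb P$, and $\mathrm y_v$ is column $v$. The posterior below is invariant under rescaling of the variables, so we take $\Omega_0$ to have unit diagonal. Its off-diagonal entries are then the negatives of the partial correlations $\rho_{uv\mid V\setminus\{u,v\}}$.

The positive constants $C,c$ may change from line to line. They depend only on the fixed parameters in each statement, and bounds involving them are asserted for large $n$. A property holds *with high posterior probability* if its posterior probability tends to one in $\mathbb P$-probability.

## 3. Bayesian hierarchical model for graph selection

Let $\mathcal D$ be the set of decomposable graphs whose cliques have at most $R$ vertices. Taking $R=p$ imposes no restriction. Some cap is needed when $p>n$, since the prior below is undefined on cliques with more than $n$ vertices. We use the HIW $g$-prior of [2, 15]:

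$$\Sigma\mid G\sim\mathrm{HIW}_G(b,\mathrm Y^T\mathrm Y/n),\qquad \pi(G)\propto\theta^{|E(G)|}\mathbb 1_{\mathcal D}(G).$$

Here $b>0$ and the prior odds $\theta=q/(1-q)$ are **fixed**. The uniform prior is $\theta=1$.

For $A\subset V$, let $\ell(A)$ be the true log density of $\mathrm Y_A$. For $|A|\le R$, let $\hat\ell(A)$ be its maximum over centered Gaussian laws, and put $W(A)=\hat\ell(A)-\ell(A)$. For a set function $h$ with $h(\emptyset)=0$ and a perfect ordering of $G$, write

$$h(v\mid A)=h(A\cup\{v\})-h(A),\qquad h_G=\sum_v h(v\mid\mathrm{pa}(v)).$$

Then $\hat\ell_G$ is the maximized log-likelihood of $G$, and $W(v\mid A)\ge0$. Also $\ell_G=\ell(V)$ whenever $G\supset G_t$.

The marginal likelihood computed in [15] gives

$$\pi(G\mid\mathrm Y)\propto\exp\{\hat\ell_G-\mathrm{pen}(G)\},\qquad \mathrm{pen}(G)=-\sum_v\sum_{d=0}^{d_v-1}\log(\theta\kappa_d), \tag{3.1}$$

where

$$\kappa_d=\frac1{n+1}\,\frac{\Gamma(\frac{b+d}2)\,\Gamma(\frac{b+n+d+1}2)}{\Gamma(\frac{b+d+1}2)\,\Gamma(\frac{b+n+d}2)}\asymp\frac1{\sqrt{n(d+1)}}\qquad(0\le d\le n).$$

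Thus a graph with $m$ edges and largest clique size $\omega$ satisfies

$$m\{\tfrac12\log n-C\}\le\mathrm{pen}(G)\le m\{\tfrac12\log(n\omega)+C\}. \tag{3.2}$$

Write $\mathrm{PR}(G;G')=\pi(G\mid\mathrm Y)/\pi(G'\mid\mathrm Y)$. If $xy$ is addable and $S$ is the set of common neighbors of $x$ and $y$, then

$$\mathrm{PR}(G+xy;G)=\theta\kappa_{|S|}\,(1-\hat\rho_{xy\mid S}^2)^{-n/2}, \tag{3.3}$$

where the sample partial correlation is computed from $\mathrm Y^T\mathrm Y$.

## 4. Theoretical results in the well-specified case

The following assumptions are used in this section and the next.

**Assumption 4.1** (Graph size). We have $p\to\infty$ and $R\le n^\alpha$ for a fixed $\alpha<1$. Also $\log p=o(L)$, where $L=\max\{\sqrt n,\,n/R\}$.

**Assumption 4.2** (Connected strong edges). For fixed $\Lambda$ and $\rho>0$, the largest eigenvalue of $\Omega_0$ is at most $\Lambda$, and the pairs with $|(\Omega_0)_{uv}|\ge\rho$ form a connected graph $G_s$ on $V$.

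The degrees of $G_s$ are then at most $\Lambda^2/\rho^2$. We write $D$ for a fixed bound on them, enlarged if necessary in the next assumption.

**Assumption 4.3** (Small prime components). We have $G_s=G_t$, and the prime components have bounded size, so that $H$ has degrees at most $D$. Also $R\ge D+2$.

Assumption 4.1 covers three regimes:

- the unrestricted graph space, for $p\le n^\alpha$;
- any cap $R\le n^\alpha$, for $\log p=o(\sqrt n)$;
- a bounded cap, for $\log p=o(n)$.

For decomposable $G_t$, the conditions on the truth say exactly that $G_t$ is connected, has bounded degree, and has its non-zero partial correlations bounded away from zero. The eigenvalue bound follows from the degree bound. We assume nothing about the smallest eigenvalue of $\Omega_0$, or about partial correlations given other conditioning sets.

### 4.1. The number of decomposable supergraphs

We begin with a non-asymptotic bound.

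**Theorem 4.1** (Counting decomposable supergraphs). *Let $F$ be any graph on $p$ vertices with $\nu$ components and degrees at most $D$, where $D\ge1$. Let $0<\eta\le1$. The number of decomposable graphs $G\supset F$ with $m=|E(F)|+k$ edges and cliques of size at most $R$ is at most*

$$(17D)^{p+m}\,(pe^{\eta R})^{\nu-1}\,\eta^{-k}.$$

*In particular, a connected $F$ has at most $(17D)^{p+m}$ decomposable supergraphs with $m$ edges.*

For comparison, the empty graph is contained in $p^{p-2}$ trees. Containing a connected graph of bounded degree reduces the entropy per edge from order $\log p$ to a constant. The penalty $\frac12\log n$ exceeds this constant whatever the dimension.

### 4.2. The number of false edges

Let $G_t$ be decomposable, and let $\mathcal A$ be its set of addable pairs. For $e\in\mathcal A$, let $d_e$ be the number of common neighbors of its endpoints. Put $\mathrm{FP}(G)=|E(G)\setminus E_t|$ and

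$$\mu_n=\theta\sqrt{\frac{\log n}{\pi n}}\ \sum_{e\in\mathcal A}\frac{\Gamma(\frac{b+d_e}2)}{\Gamma(\frac{b+d_e+1}2)}.$$

By (2.1), $\mu_n\asymp p\sqrt{\log n/n}$.

**Theorem 4.2** (Posterior number of false edges). *Let $G_t$ be decomposable and let Assumptions 4.1–4.3 hold.*

1. *With high posterior probability, $G\supset G_t$.*
2. *If $\mu_n\to\mu\in[0,\infty)$, the posterior law of $\mathrm{FP}(G)$ converges in probability to the Poisson law with mean $\mu$.*
3. *If $\mu_n\to\infty$, then for every $\epsilon>0$, $|\mathrm{FP}(G)/\mu_n-1|\le\epsilon$ with high posterior probability.*

Since $|E_t|\asymp p$, part 3 gives a false discovery proportion of order $\sqrt{\log n/n}$. Let $\hat G$ denote the posterior mode.

**Corollary 4.1** (Exact thresholds for consistency). *Under the assumptions of Theorem 4.2,*

$$\pi(G_t\mid\mathrm Y)\xrightarrow{\mathbb P}1\iff p=o\big(\sqrt{n/\log n}\big),$$

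$$\mathbb P(\hat G=G_t)\to1\iff p=o\big(\sqrt{n\log n}\big).$$

Between the two thresholds the mode is correct, although its posterior probability tends to zero. The proofs also apply with $\theta\kappa_d$ replaced by $n^{-1/2}$. The second threshold is therefore exact for the ordinary BIC over $\mathcal D$ as well.

## 5. Theoretical results under model misspecification

When $G_t$ is not decomposable, every triangulation contains false edges. The natural error measure is then the excess over the minimum size $\tau$.

**Theorem 5.1** (Excess over a minimum triangulation). *Let Assumptions 4.1–4.3 hold.*

1. *With high posterior probability, $G$ is a triangulation of $G_t$.*
2. *For every $\epsilon>0$, $|E(G)|-\tau\le p\,n^{-1/2+\epsilon}$ with high posterior probability.*
3. *Almost surely, $\pi(\mathcal M_t\mid\mathrm Y)\le C\sqrt n/p$.*

The excess is an integer, so the next statement is immediate.

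**Corollary 5.1** (Critical exponent under misspecification). *Let Assumptions 4.1–4.3 hold. If $p=O(n^\beta)$ with $\beta<1/2$, the posterior concentrates on the minimum triangulations of $G_t$. If $p/\sqrt n\to\infty$, the posterior probability of $\mathcal M_t$ tends to zero.*

We now drop Assumption 4.3. The true graph may have arbitrarily large prime components and additional weak edges.

**Theorem 5.2** (Size of the selected graph). *Let Assumptions 4.1 and 4.2 hold. Let $G_*\in\mathcal D$ be any triangulation of $G_t$, with $m_*$ edges and largest clique size $\omega_*$. Put $A_\alpha=\max\{1,\,1/(2-2\alpha)\}$. For every $\epsilon>0$, with high posterior probability,*

$$|E(G)|\le(1+\epsilon)A_\alpha\Big(1+\frac{\log\omega_*}{\log n}\Big)m_*,\qquad |E(G_s)\setminus E(G)|\le\frac{Cm_*\log n}{L}.$$

When $R\le\sqrt n$, the selected graph thus has at most $2+o(1)$ times as many edges as any triangulation in $\mathcal D$. The factor is $1+o(1)$ if that triangulation has cliques of size $n^{o(1)}$. Neither factor depends on $p$.

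## 6. Examples

### 6.1. Paths and cycles

Take $b=3$ and the uniform prior. If $G_t$ is a path, the addable pairs are the $p-2$ pairs at distance two, and

$$\mu_n=\frac4{3\pi}(p-2)\sqrt{\frac{\log n}{n}}.$$

If $G_t$ is a cycle, its minimal triangulations have $2p-3$ edges. Suppose its edges are strong and $3\le R\le\sqrt n$. By Theorem 5.2, a posterior draw has at most $(2+o(1))p$ edges and contains all but $o(p)$ edges of the cycle, provided $\log p=o(n/R)$.

### 6.2. The role of connectivity

The following uses the double counting argument for bridge-addable classes [14].

**Proposition 6.1** (The posterior joins components). *For any true graph and $2\le R\le n$, the posterior mean of $\nu(G)-1$ is at most $2/(\theta\kappa_0)=O(\sqrt n)$.*

*Proof.* At least $\{\nu(G)-1\}p/2$ pairs have their endpoints in different components of $G$. Each is addable, and by (3.3) adding it multiplies the posterior probability by at least $\theta\kappa_0$. A given graph arises in this way at most $p$ times, since it has fewer than $p$ bridges. Summing over $G$ gives the bound. ∎

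Since $\mathrm{FP}(G)\ge\nu(G_t)-\nu(G)$, the false edges number at least a constant times $p$ when a fixed fraction of the vertices is isolated and $p\gg\sqrt n$. In that situation a multiplicity correction such as that of [2] is needed.

### 6.3. The role of decomposability

Fix an ordering, and apply the score (3.1) to arbitrary sets of fewer than $R$ earlier parents. Consider a vertex with $N$ predecessors. For $d\le R-2$, the probability that it has $d+1$ parents is at least $(N-d)\theta\kappa_d/(d+1)$ times the probability that it has $d$. If $p/n^2\to\infty$, almost all vertices therefore take the maximum number $R-1$ of parents. So the Bayes factor alone does not explain Theorem 4.2.

## 7. Discussion

Decomposability is usually imposed for computational reasons. Our results show that it also has a statistical effect. Once the data force a connected sparse graph into the model, a false edge between distant vertices requires many further edges. Nearly all spurious correlations then become too expensive to use.

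Our assumptions are not uniformly weaker than those of [15], which allow disconnected graphs, growing degrees and vanishing signals. In exchange, we need no complexity prior and allow a much larger dimension. Two questions remain. Theorem 5.1 locates the misspecified threshold only up to a factor $n^{o(1)}$. For unbounded prime components, Theorem 5.2 controls the size of the selected graph but does not give the order of its number of removable edges.

---

The Appendix begins with the counting theorem and with bounds for likelihood ratios. It then develops the local repair argument and ends with the proofs of the remaining theorems.

## Appendix A. Proof of Theorem 4.1

Fix $G\supset F$ and a perfect ordering. If $d_v\ge1$, let $f(v)$ be the last parent of $v$. The map $f$ defines a rooted forest, the elimination forest [13], and

$$\mathrm{pa}(v)\setminus\{f(v)\}\subset\mathrm{pa}(f(v)). \tag{A.1}$$

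Let $T_v$ consist of $v$ and its descendants in this forest. Iterating (A.1) shows that every parent is an ancestor. It also shows that every edge leaving $T_v$ ends in $\mathrm{pa}(v)$.

Call a non-root $v$ *attached* if an edge of $F$ leaves $T_v$, and *detached* otherwise. A detached vertex is the first vertex of its $F$-component. The first vertex of $V$ is a root, so there are at most $\nu-1$ detached vertices. We claim that

$$\sum_{v\text{ attached}}d_{f(v)}\le(2D+1)m. \tag{A.2}$$

Put $A_i=\{u:d_u\ge i\}$ for $i\ge1$, so that $\sum_i|A_i|=m$. The left side of (A.2) counts the pairs $(i,v)$ with $v$ attached and $f(v)\in A_i$. At most $m$ of these pairs have $v\in A_i$.

For the other pairs, let $Q$ be a component of $A_i$ in the forest, with top vertex $z$. Since $f(z)\notin A_i$, (A.1) gives $d_z=i$. Consider the attached vertices $v\notin A_i$ with $f(v)\in Q$. Their subtrees $T_v$ are disjoint from each other and from $Q\cup\mathrm{pa}(z)$. Each sends an edge of $F$ into $\mathrm{pa}(v)\subset Q\cup\mathrm{pa}(z)$. Hence there are at most $D(|Q|+d_z)$ such vertices.

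A vertex $z$ is a top vertex only for $i=d_z$. Summing over $i$ and $Q$ therefore gives at most $2Dm$ pairs, which proves (A.2).

By (A.1), the isomorphism type of $G$ can be reconstructed from the roots downward using the following data:

- a plane forest on $p$ vertices with its detached vertices marked, for which there are at most $8^p$ choices;
- for each non-root $v$, a string of $d_{f(v)}$ bits indicating which parents of $f(v)$ are parents of $v$.

The strings of attached vertices have total length at most $(2D+1)m$ and contain at most $m$ ones. Those of detached vertices have total length at most $(\nu-1)R$. They contain at most $k$ ones, because no edge from a detached vertex to a parent belongs to $F$.

Pad both concatenated strings with zeros. For $0<x\le1$, at most $x^{-h}e^{xN}$ strings of length $N$ have at most $h$ ones. Taking $x=1/(2D+1)$ and $x=\eta$, the number of isomorphism types is at most

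$$8^p\{e(2D+1)\}^m\eta^{-k}e^{\eta(\nu-1)R}.$$

Finally, fix a rooted spanning forest $F_0$ of $F$, with $\nu$ trees, and a representative $G^\circ$ of one type. A graph $G\supset F$ of this type is determined by an embedding of $F_0$ into $G^\circ$. Such an embedding is determined by the images of the roots, the image edge set, and a matching of the children of each vertex with those of its image. This gives at most $p^\nu2^mD^p$ embeddings. Multiplying, and using $p\le2^p$ and $2e(2D+1)\le17D$, proves the theorem. ∎

## Appendix B. Some results on likelihood ratios

**Lemma B.1** (Locality). *Let $G,G'\in\mathcal D$. Suppose that every set that is complete in exactly one of them lies in $B$. Then $h_G-h_{G'}=h_{G[B]}-h_{G'[B]}$ for every set function $h$. In particular, $\mathrm{PR}(G;G')$ depends on the two graphs only through $G[B]$ and $G'[B]$.*

*Proof.* By Möbius inversion, write $h(A)=\sum_{A'\subset A}\tilde h(A')$. Every non-empty complete set has a unique last vertex, so $h_G$ is the sum of $\tilde h$ over the complete sets of $G$. This proves the identity. The penalty is of the form $h_G$ with $h(A)$ depending only on $|A|$. ∎

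**Lemma B.2** (Adding edges to a triangulation). *Let Assumption 4.1 hold, and let $G_t\subset G'\subset G$ with $G,G'\in\mathcal D$ differing by $k$ edges. Along a decomposable chain from $G'$ to $G$, the factors (3.3) are independent. For fixed $s\in(0,1)$,*

$$\mathbb E\,e^{s(\hat\ell_G-\hat\ell_{G'})}\le C^k,\qquad \mathbb E\,\mathrm{PR}(G;G')^s\le(Cn^{-s/2})^k. \tag{B.1}$$

*If $X$ is one such factor with $d=|S|$ bounded, then for fixed $t>0$,*

$$\mathbb E\log(1+tX)\sim t\theta\kappa_d\sqrt{\frac{2\log n}\pi},\qquad \mathbb E\log^2(1+tX)\le\frac C{\sqrt{n\log n}},\qquad \mathbb P(X>1)\asymp\frac1{\sqrt{n\log n}}. \tag{B.2}$$

*Proof.* The distribution theory is classical [5, 16]. At each step, $r^2=\hat\rho^2_{xy\mid S}$ has the $\mathrm{Beta}(\frac12,\frac{n-d-1}2)$ law throughout the smaller model. By Basu's theorem it is independent of that model's complete sufficient statistic, and hence of the earlier factors. The Beta integral gives $\mathbb E(1-r^2)^{-sn/2}\to(1-s)^{-1/2}$, uniformly in $d<R$. This proves (B.1).

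Put $\zeta=\{-n\log(1-r^2)\}^{1/2}$. Its density is

$$\frac{2\,\Gamma(\frac{n-d}2)}{\sqrt\pi\,\Gamma(\frac{n-d-1}2)}\cdot\frac{x\,e^{-x^2(n-d-1)/(2n)}}{n\sqrt{1-e^{-x^2/n}}}=(1+o(1))\sqrt{2/\pi}\;e^{-x^2/2},$$

uniformly for $0<x\le\log n$ and bounded $d$. The range $\zeta>\log n$ is negligible by (B.1).

Define $x_0\sim\sqrt{\log n}$ by $e^{-x_0^2/2}=t\theta\kappa_d$, and put $u=e^{(x^2-x_0^2)/2}$. For $i=1,2$,

$$\mathbb E\log^i(1+tX)\sim t\theta\kappa_d\sqrt{2/\pi}\int_0^{\log n}\frac{\log^i(1+u)}u\,dx.$$

Both $|u^{-1}\log(1+u)-\mathbb 1\{u<1\}|$ and $u^{-1}\log^2(1+u)$ are at most $Ce^{-|\log u|/2}\le Ce^{-x_0|x-x_0|/4}$. The two integrals are therefore $x_0+O(1/x_0)$ and $O(1/x_0)$. The last claim in (B.2) follows from the Gaussian tail estimate with $t=1$. ∎

**Lemma B.3** (The cost of missing edges). *Let Assumptions 4.1 and 4.2 hold, and fix $s\in(0,1)$. Let $G\in\mathcal D$ omit $j$ edges of $G_s$, and let the non-empty set $B$ contain their endpoints. For a perfect ordering of $G$, put*

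$$\Xi=\ell_G-\ell(V)+\sum_{v\in B}W(v\mid\mathrm{pa}(v)).$$

*Then*

$$\mathbb Ee^{s\Xi}\le\exp\Big\{C\sum_{v\in B}(1+\deg_Gv)-cLj\Big\}.$$

*Proof.* Write $\Omega_0=M^TM$, with $M$ lower triangular in the given ordering. The columns of $M$ have norm one, and $\|M\|^2\le\Lambda$. We have

$$M_{ww}\mathrm y_w=m_w+\xi_w,\qquad m_w=-\sum_{x\ne w}M_{wx}\mathrm y_x,$$

where $\xi_w\sim N(0,I_n)$ is independent of the earlier columns. Let $\Pi_w$ project onto the orthogonal complement of the columns in $\mathrm{pa}(w)$. Put

$$\lambda_w=\|\Pi_wm_w\|^2,\qquad \Theta=\sum_w\min(\lambda_w,n).$$

*Step 1: conditional moments.* Fix $t\in(s,1)$ and write $\Xi=\sum_w\Xi_w$. Here $\Xi_w$ is $\hat\ell(w\mid\mathrm{pa}(w))$ for $w\in B$, and $\ell(w\mid\mathrm{pa}(w))$ for $w\notin B$, minus the true log density of $\mathrm y_w$ given all earlier columns. Let $\mathbb E_w$ denote expectation given those columns.

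Suppose first that $w\notin B$. Given its parents, $M_{ww}\mathrm y_w$ has law $N(m',\sigma^2I_n)$, with $\sigma\ge1$ and $\Pi_wm'=0$. A Gaussian integral gives

$$\mathbb E_we^{t\Xi_w}=\Big\{\frac{\sigma^{2(1-t)}}{t+(1-t)\sigma^2}\Big\}^{n/2}\exp\Big\{-\frac{t(1-t)\|m_w-m'\|^2}{2(t+(1-t)\sigma^2)}\Big\}.$$

The first factor is at most one, and is at most $e^{-cn}$ if $\sigma^2>2$. If $\sigma^2\le2$, the second factor is at most $e^{-c\lambda_w}$. Thus $\mathbb E_we^{t\Xi_w}\le e^{-c\min(\lambda_w,n)}$.

Suppose now that $w\in B$, and put $d=d_w$. Then

$$e^{\Xi_w}=(n/e)^{n/2}\,\|\Pi_w(m_w+\xi_w)\|^{-n}\,e^{\|\xi_w\|^2/2}.$$

Raise this to the power $t$ and absorb the last factor into the Gaussian density. This gives

$$\mathbb E_we^{t\Xi_w}=(1-t)^{-(1-t)n/2}(n/e)^{tn/2}\,\mathbb E\big[\chi^2_{n-d}((1-t)\lambda_w)^{-tn/2}\big],$$

where the argument of $\chi^2_{n-d}$ is its noncentrality. For $\lambda_w=0$ this equals

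$$(1-t)^{-(1-t)n/2}\Big(\frac n{2e}\Big)^{tn/2}\frac{\Gamma(\frac{n-d-tn}2)}{\Gamma(\frac{n-d}2)}\le C^{d+1}. \tag{B.3}$$

Indeed, by Stirling's formula, the value at $d=0$ tends to $(1-t)^{-1/2}$. So does the ratio of consecutive values, uniformly for $d<R$.

A noncentral chi-squared law is a Poisson mixture of central ones. The noncentrality therefore multiplies (B.3) by

$$\mathbb E\prod_{0\le i<N}\Big(1-\frac{tn}{n-d+2i}\Big)\le\mathbb E(1-t/3)^N+(1-t/3)^n\le2e^{-c\min(\lambda_w,n)},$$

where $N\sim\mathrm{Poisson}((1-t)\lambda_w/2)$. Each $\lambda_w$ depends only on earlier columns. Successive conditioning now yields, for some $c_1>0$,

$$\mathbb Ee^{t\Xi+c_1\Theta}\le\exp\Big\{C\sum_{v\in B}(1+d_v)\Big\}. \tag{B.4}$$

*Step 2: a lower tail bound for $\Theta$.* Let $I,J\subset V$ be deterministic sets with $\mathrm{fa}(w)\cap I=\emptyset$ for all $w\in J$. Put $\phi(J,I)=\sum_{w\in J,\,u\in I}M_{wu}^2$. We claim that, for fixed $0<c_2\le1/2$,

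$$\mathbb Ee^{-c_2\Theta}\le2\exp\{-c_2n\phi(J,I)/(4\Lambda)\}. \tag{B.5}$$

Given the other columns, the rows of $\mathrm Y_I$ have covariance $((\Omega_0)_{II})^{-1}$, whose eigenvalues are at least $1/\Lambda$. We may thus write $\mathrm Y_I=\mathrm Y'+\Lambda^{-1/2}\mathrm Z$, where $\mathrm Z$ is a standard Gaussian matrix independent of $\mathrm Y'$ and of the other columns.

Condition on $\mathrm Y'$ and the columns outside $I$. This fixes $\Pi_w$ for every $w\in J$. For $J'\subset J$, the vector $(\Pi_wm_w)_{w\in J'}$ is then Gaussian. Its covariance $K$ satisfies

$$\|K\|\le\|M\|^2/\Lambda\le1,\qquad \operatorname{tr}K\ge(n-R)\phi(J',I)/\Lambda.$$

Whatever its mean, it follows that

$$\mathbb E\exp\Big(-c_2\sum_{w\in J'}\lambda_w\Big)\le\det(\mathrm{Id}+2c_2K)^{-1/2}\le\exp\{-c_2n\phi(J',I)/(4\Lambda)\}.$$

Now use $e^{-c_2\Theta}\le\prod_{w\in J}(e^{-c_2\lambda_w}+e^{-c_2n})$ and expand the product. Removing one row from $J$ lowers $\phi$ by at most $\Lambda$. The expectation is therefore at most

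$$\exp\{-c_2n\phi(J,I)/(4\Lambda)\}\,(1+e^{-3c_2n/4})^p.$$

Since $\log p=o(n)$, this proves (B.5).

*Step 3: choice of $I$ and $J$.* Put $\phi_u=\sum_{w:\,u\notin\mathrm{fa}(w)}M_{wu}^2$. If $uv$ is an omitted edge of $G_s$, no set $\mathrm{fa}(w)$ contains both $u$ and $v$. By the Cauchy–Schwarz inequality,

$$\rho\le\Big|\sum_wM_{wu}M_{wv}\Big|\le\sqrt{\phi_u}+\sqrt{\phi_v}.$$

Hence there is a set $U_0\subset B$ of at least $j/D$ vertices with $\phi_u\ge\rho^2/4$.

If $R\le\sqrt n$, put $U_1=U_0$. Otherwise, let $U_1$ consist of the vertices of $U_0$ with degree less than $\sqrt n$ in $G$. In both cases,

$$L\,|U_0\setminus U_1|\le\sum_{v\in B}\deg_Gv. \tag{B.6}$$

With $r=n/L=\min(R,\sqrt n)$, we also have

$$\sum_w|\mathrm{fa}(w)\cap U_1|\sum_{u\in U_1}M_{wu}^2\le2\Lambda r|U_1|.$$

In the first case this follows from $|\mathrm{fa}(w)|\le R$ and the unit column norms. In the second, the rows have squared norm at most $\Lambda$, and each $u\in U_1$ lies in at most $\sqrt n+1$ sets $\mathrm{fa}(w)$.

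Include each vertex of $U_1$ in $I$ independently with probability $\delta=\rho^2/(16\Lambda r)$, and let $J=\{w:\mathrm{fa}(w)\cap I=\emptyset\}$. Using $(1-\delta)^i\ge1-i\delta$, the mean of $\phi(J,I)$ is at least

$$\delta\sum_{u\in U_1}\phi_u-2\delta^2\Lambda r|U_1|\ge\delta\rho^2|U_1|/8.$$

Some deterministic choice therefore has $n\phi(J,I)\ge cL|U_1|$.

Finally, Hölder's inequality gives

$$\mathbb Ee^{s\Xi}\le\big(\mathbb Ee^{t\Xi+c_1\Theta}\big)^{s/t}\big(\mathbb Ee^{-c_2\Theta}\big)^{1-s/t},\qquad c_2=\min\Big\{\frac12,\frac{c_1s}{t-s}\Big\}.$$

The lemma follows from (B.4)–(B.6). ∎

## Appendix C. Local repair of a decomposable graph

Assumptions 4.1–4.3 hold throughout this appendix. Fix $G\in\mathcal D$.

An edge of $E_t\setminus E(G)$ is *missing*, and an edge of $E(G)\setminus E(H)$ is *foreign*. Let $j$ be the number of missing edges, and put $F=G\cap H$. Let $U$ be the set of endpoints of missing and foreign edges. Let $\bar U$ be the set of vertices within $H$-distance two of $U$.

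A *patch* is a component of $(F\cup G_t)[\bar U]$. It is *bad* if it contains a missing edge or is joined to another patch by a foreign edge, and *good* otherwise. Let $B_0$ be the union of the bad patches. The *span* of a foreign edge $uv$ is the shortest path in $\mathcal T$ from a node containing $u$ to a node containing $v$.

Prime components are complete in $H$ and connected in $G_t$. This gives the following observation.

**(P)** A vertex within $H$-distance one of $U$ lies in the same patch as all its $H$-neighbors.

**Lemma C.1** (Structure of patches).

1. *The graph $F[B_0]$ has at most $4j$ components. If $B_0$ contains $k$ foreign edges, then $|B_0|\le C(j+k)$. A good patch with $k$ foreign edges has at most $Ck$ vertices.*
2. *If a foreign edge lies in a good patch, so does every prime component on its span.*
3. *Delete the foreign edges of all bad patches and of any chosen good patches. Then complete every prime component that contains a missing edge. The resulting graph belongs to $\mathcal D$ and contains $G_t$.*

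*Proof.* **Part 1.** The size bounds follow from (P) and the degree bound for $H$.

The cycle space over $\mathbb F_2$ of a decomposable graph is generated by its triangles, as one sees by splitting cycles along chords. Every triangle of $G$ containing a foreign edge lies in $\bar U$. Hence the cycle spaces of $G$ and $G[\bar U]$ have the same image under restriction to the foreign edges. The two kernels are the cycle spaces of $F$ and $F[\bar U]$.

The dimension of a cycle space is the number of edges, minus the number of vertices, plus the number of components. Comparing the dimensions of the two images gives

$$\nu(F[\bar U])-\nu(G[\bar U])=\nu(F)-\nu(G)\le j,$$

where the inequality uses the connectivity of $G_t$.

It follows that at most $2j$ components of $F[\bar U]$ are joined to another by a foreign edge. This covers the bad patches without missing edges. At most $j$ patches contain missing edges, and together they split into at most $2j$ components of $F[\bar U]$.

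**Part 2.** Let $uv$ be a foreign edge in a good patch $Q$. The graph $F[Q]$ is connected, so it contains a shortest path from $u$ to $v$. Together with $uv$, this path forms a cycle of $G$ whose chords are all foreign.

In a decomposable graph, every edge of a cycle forms a triangle with another vertex of that cycle. So if the cycle has length at least four, each of its edges has an endpoint on a chord. Thus every vertex of the path is within $H$-distance one of $U$. This is also clear when the cycle is a triangle.

The path lies in $H$, so it meets every separator on the span of $uv$. It therefore meets every prime component on the span. Now apply (P).

**Part 3.** Call the resulting graph $G'$. Clearly $G'\supset G_t$, and by (P) all added edges lie in $B_0$. Cut $\mathcal T$ at every edge that is not on the span of a remaining foreign edge. Every edge of $G'$ then lies within a piece.

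By Part 2, a piece with several nodes lies in one unchanged good patch, where $G'$ agrees with $G$. For a piece consisting of one prime component $P$, the graph $G'[P]$ is either complete or equal to $G[P]$. Here we use that the intersection of two prime components is complete in $G_t$. The gluing property shows that $G'$ is decomposable. Its cliques have size at most $\max(R,D+1)=R$. ∎

**Lemma C.2** (No true edge is lost). *We have $\pi(G\not\supset G_t\mid\mathrm Y)\xrightarrow{\mathbb P}0$ and $\mathbb P(\hat G\supset G_t)\to1$.*

*Proof.* Fix $a>\max(0,\alpha-\frac12)$ and $s<1$ with $2a<s$. For $G$ with $j\ge1$, let $G'$ be the graph of Lemma C.1(3) with no good patch changed. Put $\gamma=(B_0,G[B_0])$.

The two graphs differ only within $B_0$, and $\gamma$ determines $G'[B_0]$. In particular, $G\mapsto(\gamma,G')$ is injective. A set that is complete in only one of the two graphs contains a deleted or added edge. By (P) and the definition of a bad patch, such a set lies in $B_0$. By Lemma B.1, $X_\gamma=\mathrm{PR}(G;G')$ depends only on $\gamma$ and the data. Hence

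$$\pi(G\not\supset G_t\mid\mathrm Y)\le\sum_\gamma X_\gamma.$$

If this sum is less than one, then also $\hat G\supset G_t$. It suffices to show that the sum tends to zero in probability.

*Counting.* Suppose $\gamma$ has $j$ missing and $k$ foreign edges. By Lemma C.1(1), $B_0$ is a union of at most $4j$ sets connected in $H$, of total size at most $C(j+k)$. A connected set of size $i$ is traced by a walk of length less than $2i$. So there are at most $p^{4j}C^{j+k}$ choices for $B_0$, and then at most $C^{j+k}$ choices for $F[B_0]$.

Apply Theorem 4.1 to $F[B_0]$ with $\eta=n^{-a}$. Since $\eta R+\log p=o(L)$, the number of such $\gamma$ is at most

$$e^{o(L)j}(Cn^a)^k. \tag{C.1}$$

*The penalty.* Fix one graph $G$ giving rise to $\gamma$, and a perfect ordering of it. The graph $G'[B_0]$ is contained in $H$. It is obtained from $G[B_0]$ by deleting $k$ edges and adding at most $Cj$. By Lemma B.1 and (3.2),

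$$\mathrm{pen}(G)-\mathrm{pen}(G')\ge\tfrac12k\log n-Ck-Cj\log n. \tag{C.2}$$

*The likelihood.* Let $B$ consist of $B_0$ and its neighbors in $G$. The vertices of $B\setminus B_0$ lie outside $\bar U$, so

$$\sum_{v\in B}(1+\deg_Gv)\le C(j+k).$$

Since $\ell_{G'}=\ell(V)$ and $W_{G'[B]}\ge0$, Lemma B.1 gives

$$\hat\ell_G-\hat\ell_{G'}\le\ell_G-\ell(V)+\sum_{v\in B}W(v\mid\mathrm{pa}(v)\cap B). \tag{C.3}$$

We claim that at most $4Dj$ vertices $v\in B$ have a parent $x\notin B$. Such a vertex $v$ lies outside $B_0$ and has a neighbor in some component $K$ of $G[B_0]$. Take a shortest path in $G[K\cup\{v\}]$ from $v$ to the first vertex of $K$, and prepend $x$. The resulting path is induced.

In a perfect ordering, no interior vertex of an induced path is later than both its neighbors. Since $x$ precedes $v$, the path is increasing. Thus $v$ is adjacent to the first vertex of $K$, and this edge belongs to $H$ because $v\notin U$. There are at most $4j$ components $K$, which proves the claim.

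Let $\mathcal E$ be the event that $W(v\mid A)\le2\log(np)$ for every $v$ and every set $A$ of $H$-neighbors of $v$. By (B.3), applied to the marginal law on $A\cup\{v\}$, we have $\mathbb Ee^{W(v\mid A)/2}\le C$. Hence $\mathbb P(\mathcal E^c)\le C/n$.

On $\mathcal E$, the claim shows that the right side of (C.3) is at most $\Xi+Cj\log(np)$, with $\Xi$ as in Lemma B.3. That lemma and (C.2) give

$$\mathbb E[X_\gamma^s\mathbb 1_{\mathcal E}]\le e^{-cLj}(Cn^{-s/2})^k.$$

By (C.1) and the subadditivity of $x\mapsto x^s$,

$$\mathbb E\Big[\Big(\sum_\gamma X_\gamma\Big)^s\mathbb 1_{\mathcal E}\Big]\le\sum_{j\ge1}\sum_{k\ge0}e^{-cLj}(Cn^{a-s/2})^k\to0.\qquad∎$$

Now let $G\supset G_t$. By Lemma C.1(1), all its patches are good. Call $\gamma=(Q,G[Q])$ the *type* of a patch $Q$, and let $k_\gamma$ be its number of foreign edges. Let $X_\gamma$ be the posterior ratio of $G$ to the graph with those edges deleted. By (P) and Lemma B.1, this ratio depends only on $\gamma$ and the data.

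**Lemma C.3** (Patches of a triangulation). *For fixed $s\in(0,1)$ and every $k\ge1$,*

$$\sum_{\gamma:\,k_\gamma=k}\mathbb EX_\gamma^s\le p\,(Cn^{-s/2})^k.$$

*The posterior probability that $G$ is a triangulation with a patch of type $\gamma$ is at most $X_\gamma^s$.*

*Proof.* There are at most $pC^k$ choices for $Q$ and the connected graph $F[Q]$. By Theorem 4.1, there are then at most $C^k$ choices for $G[Q]$. The first claim follows from (B.1).

Deleting the foreign edges of the patch is injective on graphs that have a patch of type $\gamma$. Their total posterior probability is therefore at most $\min(1,X_\gamma)\le X_\gamma^s$. ∎

## Appendix D. Proofs in the well-specified case

### D.1. Proof of Theorem 4.2

Part 1 is contained in Lemma C.2. For fixed $t>0$, put

$$Z(t)=\sum_{G\in\mathcal D,\ G\supset G_t}t^{\mathrm{FP}(G)}\,\mathrm{PR}(G;G_t).$$

For $e\in\mathcal A$, put $X_e=\mathrm{PR}(G_t+e;G_t)$ and $\psi_e=\log(1+tX_e)$.

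Here $H=G_t$, so the foreign edges are the false edges. Removing patches one at a time shows that $\mathrm{PR}(G;G_t)$ is the product of the $X_\gamma$ over the patches of $G$. By Lemma C.1(3), the types with one edge correspond to the elements of $\mathcal A$. Therefore

$$\log Z(t)\le\sum_{e\in\mathcal A}\psi_e+\sum_{\gamma:\,k_\gamma\ge2}\log(1+t^{k_\gamma}X_\gamma). \tag{D.1}$$

Use $\log(1+x)\le x^s/s$ and Lemma C.3 with $s=3/4$. The last sum in (D.1) then has mean $O(pn^{-3/4})=o(\mu_n)$.

For distinct $e,f\in\mathcal A$, write $e\sim f$ if they are within distance five in $G_t$. Each $e$ has at most $C$ such neighbors. Consider a family of pairs that is independent for $\sim$. Their spans cover disjoint vertex sets, by Lemma C.1(2) applied to each $G_t+e$. By the gluing property they can all be added to $G_t$, and their common neighborhoods do not change. The resulting posterior ratio is $\prod_eX_e$. By Lemma B.2, these $X_e$ are independent.

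For $\mathcal B\subset\mathcal A$, let $Z_{\mathcal B}$ be the sum of $\prod_e tX_e$ over the independent families in $\mathcal B$. Given $e\in\mathcal B$, let $\mathcal B'$ be obtained by removing $e$ and its neighbors. Then

$$Z_{\mathcal B}=Z_{\mathcal B\setminus e}+tX_eZ_{\mathcal B'},\qquad Z_{\mathcal B\setminus e}\le e^uZ_{\mathcal B'},\qquad u=\sum_{f\sim e}\psi_f.$$

By convexity in $u$, we have $\log(1+tX_ee^{-u})\ge\psi_e-u\psi_e$. Adding the elements of $\mathcal A$ one at a time gives

$$\log Z(t)\ge\log Z_{\mathcal A}\ge\sum_e\psi_e-\sum_e\sum_{f\sim e}\psi_e\psi_f. \tag{D.2}$$

By (B.2) and the Cauchy–Schwarz inequality, the double sum has mean $O(p/\sqrt{n\log n})=o(\mu_n)$. The variance of $\sum_e\psi_e$ satisfies the same bound, since non-neighbors are independent. For bounded $d$,

$$\kappa_d\sim(2n)^{-1/2}\,\Gamma(\tfrac{b+d}2)\big/\Gamma(\tfrac{b+d+1}2),$$

so (B.2) also gives $\mathbb E\sum_e\psi_e\sim t\mu_n$. Combining (D.1) and (D.2),

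$$\log\frac{Z(t)}{Z(1)}=(t-1)\mu_n+o_{\mathbb P}(1+\mu_n). \tag{D.3}$$

The ratio $Z(t)/Z(1)$ is the posterior generating function of $\mathrm{FP}(G)$ given $G\supset G_t$.

If $\mu_n\to\mu$, every subsequence has a further subsequence along which this ratio converges almost surely to $e^{(t-1)\mu}$ for all positive rational $t$. The continuity theorem for generating functions proves Part 2.

If $\mu_n\to\infty$, we may assume $\epsilon<1$. Apply Markov's inequality with $t=1\pm\epsilon$. The two tails in Part 3 have conditional posterior probability at most $\exp\{\mu_n(t-1-t\log t+o_{\mathbb P}(1))\}$, which tends to zero. ∎

### D.2. Proof of Corollary 4.1

Apply Theorem 4.2 along subsequences on which $\mu_n$ converges in $[0,\infty]$. This shows that $\pi(G_t\mid\mathrm Y)\to1$ in probability exactly when $\mu_n\to0$.

If $\hat G\supsetneq G_t$, then some patch type has $X_\gamma\ge1$. By (B.2) and Lemmas C.2 and C.3,

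$$\mathbb P(\hat G\ne G_t)\le Cp(n\log n)^{-1/2}+Cpn^{-3/4}+o(1).$$

Conversely, $\mathcal A$ contains a family of at least $cp$ pairs that is independent for $\sim$. If $X_e>1$ for one of them, then $\hat G\ne G_t$. By independence and (B.2),

$$\mathbb P(\hat G=G_t)\le\exp\{-cp(n\log n)^{-1/2}\}.\qquad∎$$

## Appendix E. Proofs under model misspecification

### E.1. Proof of Theorem 5.1

**Part 1** is contained in Lemma C.2.

**Part 2.** Every edge of $H$ outside $G_t$ lies in exactly one prime component. Let $\tau_P$ be the minimum size of a triangulation of $G_t[P]$. By the gluing property, a triangulation $G$ with $k$ foreign edges satisfies

$$|E(G)|-\tau=k+\sum_P\{|E(G[P])|-\tau_P\}. \tag{E.1}$$

By Lemma C.1, at most $Ck$ prime components lie on spans of foreign edges. Together with the first term, they contribute at most $Ck$ to (E.1). By Lemma C.3, the posterior mean of $k\,\mathbb 1\{G\supset G_t\}$ has expectation at most $Cpn^{-s/2}$.

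Now suppose that $P$ lies on no span and that $G[P]$ is not minimum. Let $G'$ replace $G[P]$ by a fixed minimum triangulation, and let $G''$ replace it by the complete graph. Both belong to $\mathcal D$ by the gluing property.

The separators at $P$ are complete and separate $G$, so every complete set affected by these changes lies in $P$. Hence $\mathrm{PR}(G;G')$ depends only on $(P,G[P])$. By Lemma B.1 and (3.2),

$$\mathrm{PR}(G;G')\le Cn^{-1/2}\exp(\hat\ell_{G''}-\hat\ell_{G'}).$$

By (B.1), its $s$th moment is at most $Cn^{-s/2}$. For given $(P,G[P])$ the map $G\mapsto G'$ is injective. As in Lemma C.3, this configuration therefore has expected posterior probability at most $Cn^{-s/2}$. There are at most $Cp$ configurations, and each contributes a bounded amount to (E.1).

The posterior mean of $(|E(G)|-\tau)\mathbb 1\{G\supset G_t\}$ thus has expectation at most $Cpn^{-s/2}$. Choose $s>1-2\epsilon$ and apply Markov's inequality.

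**Part 3.** A minimal triangulation $T$ has no foreign edges, by Lemma C.1(3). By the gluing property, each $T[P]$ is a minimal triangulation of $G_t[P]$. By (2.1) and (3.3), there are at least $cp$ pairs $e$ with $T+e\in\mathcal D$ and $\mathrm{PR}(T+e;T)\ge cn^{-1/2}$.

A given graph $G$ has at most $C$ representations $G=T+e$ with $T\in\mathcal M_t$. Indeed, if $G$ has a foreign edge, then $e$ must be that edge. Otherwise, $e$ lies in the unique prime component on which $G$ is not minimal. Summing over $T$ and $e$ gives $cpn^{-1/2}\,\pi(\mathcal M_t\mid\mathrm Y)\le C$. ∎

### E.2. Proof of Theorem 5.2

Since $1/A_\alpha=1-2\max(0,\alpha-\frac12)$, we can fix $a>\max(0,\alpha-\frac12)$ and $s<1$ such that

$$(s-2a)(1+\epsilon)A_\alpha>1. \tag{E.2}$$

Let $\mathcal D_{j,m}$ be the set of graphs in $\mathcal D$ that have $m$ edges and omit exactly $j$ edges of $G_s$. There are at most $(Dp)^j$ choices for the omitted edges, and the rest of $G_s$ has at most $j+1$ components. Theorem 4.1 with $\eta=n^{-a}$ gives

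$$|\mathcal D_{j,m}|\le\exp\{C(p+m)+o(L)j+am\log n\}.$$

For $G\in\mathcal D_{j,m}$, Lemma B.3 with $B=V$ gives

$$\mathbb E\exp[s\{\hat\ell_G-\ell(V)\}]\le\exp\{C(p+m)-cLj\}.$$

We also have $\hat\ell_{G_*}\ge\ell(V)$ and $m_*\ge p-1$. Using $\pi(G\mid\mathrm Y)\le\mathrm{PR}(G;G_*)^s$ and (3.2), we obtain

$$\mathbb E\,\pi(\mathcal D_{j,m}\mid\mathrm Y)\le\exp\Big\{\frac{1+o(1)}2\,m_*\log(n\omega_*)-\frac{s-2a-o(1)}2\,m\log n-cLj\Big\},$$

uniformly in $j$ and $m$.

By (E.2), the sum of these bounds over all $j$ and all $m>(1+\epsilon)A_\alpha m_*\log(n\omega_*)/\log n$ tends to zero. Since $\omega_*\le n$, so does the sum over all $m$ and all $j>Cm_*\log n/L$, for a sufficiently large $C$. ∎
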